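# A Quasi-Everywhere Duality Relation for Degenerate Variational Problems with Linear Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a convex integrand of linear growth with $D^2f(P)\le M(1+|P|^2)^{-1/2}$. No positive lower bound on $D^2f$ is required. We prove that the dual solution $\sigma$ and any generalized minimizer $u\in BV(\Omega;\mathbb R^N)$ of $\int_\Omega f(\nabla u)\,dx$, $\Omega\subset\mathbb R^n$, satisfy
$$\lim_{r\to0}\frac1{|B_r|}\int_{B_r(x)}\sigma\,dy=\lim_{r\to0}\nabla f\Big(\frac{\nabla u(B_r(x))}{|B_r|}\Big)$$
for all $x\in\Omega$ outside a set of capacity zero, hence of dimension at most $n-2$. For $n=2$ the difference of the two expressions tends to zero at every point of $\Omega$. An example with $N=6$ and a smooth, strictly convex integrand shows that the dimension $n-2$ is optimal, and that $\sigma$ can be discontinuous in the plane. For arbitrary convex integrands of linear growth we obtain a pointwise duality relation almost everywhere with respect to the singular part of $\nabla u$.

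AMS Subject Classification: 49N15, 49N60, 26B30

Key words: degenerate problems, linear growth, duality, Lebesgue points, capacity

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain, let $u_0\in W^1_1(\Omega;\mathbb R^N)$, and let $f$ be convex and of linear growth. We study the problem
$$(\mathcal P)\qquad J(w)=\int_\Omega f(\nabla w)\,dx\to\min\quad\text{in }u_0+\mathring W^1_1(\Omega;\mathbb R^N)$$
together with its dual
$$(\mathcal P^*)\qquad R(\tau)=\inf_{w\in u_0+\mathring W^1_1}\int_\Omega\big(\tau:\nabla w-f^*(\tau)\big)\,dx\to\max\quad\text{in }L^\infty(\Omega;\mathbb R^{nN}),$$
where $f^*$ is the conjugate function. Problem $(\mathcal P^*)$ has a solution $\sigma$, and $\inf J=R(\sigma)$ (see [ET]). Since $(\mathcal P)$ may have no solution, one works with the set $\mathcal M\subset BV(\Omega;\mathbb R^N)$ of generalized minimizers, i.e. of $L^1$-limits of minimizing sequences. For $u\in\mathcal M$ the gradient is a measure, $\nabla u=\nabla^au\,\mathcal L^n+\nabla^su$, and the question is what remains of the classical relation
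$$\sigma(x)=\nabla f(\nabla u(x)).\tag{1.1}$$

Bildhauer [Bi1] considered $C^2$-integrands with $D^2f(P)>0$ for $P\neq0$ and
$$0\le D^2f(P)(Q,Q)\le M\frac{|Q|^2}{\sqrt{1+|P|^2}},\tag{1.2}$$
such as $(1+|P|^p)^{1/p}$, $p>2$. His main theorem provides one $u\in\mathcal M$ with
$$\sigma=\nabla f(\nabla^au)\quad\text{almost everywhere}.\tag{1.3}$$
Beck and Schmidt [BS] extended (1.3) to all generalized minimizers and to general convex integrands. They also found a relation for $\nabla^su$, expressed through Anzellotti's pairing [An] of $\sigma$ and $\nabla u$.

These results leave open at which points duality holds: (1.3) disregards a Lebesgue null set, and the pairing is a measure defined by integration by parts. More is known under ellipticity. If $f\in C^2$ satisfies (1.2) and $D^2f(P)\ge c(1+|P|)^{-\mu}$ with $1<\mu\le3$, then the regularity theorem of Fußangel, Gmeineder and Nguyen [FGN] gives (1.1) outside a set of dimension at most $\max\{n-2,\,n-2/(\mu-1)\}$. For $\mu>3$, however, Gmeineder [Gm] constructed minimizers with interior jumps. Thus, in the class of [Bi1], the right-hand side of (1.1) may be meaningless on a hypersurface.

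We show that the relation survives on such sets if $\nabla f$ is applied to the mean values of the measure $\nabla u$. Assuming (1.2), but no strict convexity, we prove for every $u\in\mathcal M$ that
$$\sigma^*(x)=\lim_{r\to0}\nabla f\Big(\frac{\nabla u(B_r(x))}{|B_r|}\Big)\tag{1.4}$$
outside a set of capacity zero (Theorem 3.1). Here $\sigma^*$ is the Lebesgue value of $\sigma$. Formula (1.4) contains (1.3), and its exceptional set has dimension at most $n-2$. This bound is attained within the class of [Bi1] for all $n\ge2$ and $N\ge6$ (Theorem 5.1). In the plane, an asymptotic form of (1.4) holds at every point.

If (1.2) is dropped, the pairing can still be replaced by a pointwise statement (Theorem 3.2). In particular, if the recession function of $f$ is differentiable away from the origin, then $|\nabla^su|$-almost every point is a Lebesgue point of $\sigma$, in every dimension.

Let us mention the closest results on the singular part. Convergence of averaged stresses in $L^1$ with respect to the singular measure appears in [DDM] for plasticity and in [BH] for the total variation. In von Mises plasticity, Francfort, Giacomini and Marigo [FGM] use the $W^1_2$-regularity of the stress to obtain a pointwise flow rule; Theorem 3.1 i) is the analogue of this. For scalar, one-homogeneous, elliptic integrands, Chambolle, Goldman and Novaga [CGN] proved that regular points of level sets are Lebesgue points of the calibration if $n\le3$. Leonardi and Saracco [LS] showed that a rigidity property used in blow-up proofs of such statements fails for $n\ge4$. These two papers admit fields with non-zero divergence, which we do not.

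Our proof uses no regularization of $(\mathcal P)$. We compare $\nabla u$ with translates of $\sigma$ and obtain a Sobolev estimate for $\sigma$ with respect to $|\nabla u|$. The main difficulty is that $|\nabla u|$ might concentrate on the small set where $\sigma$ is far from $\sigma^*(x)$. This is excluded, without any doubling property of $|\nabla u|$, by using that $\nabla u$ is curl free.

## 2 Preliminaries

We write $\langle P\rangle=\sqrt{1+|P|^2}$ and work under one of two hypotheses.

**ASSUMPTION 2.1** *The function $f:\mathbb R^{nN}\to\mathbb R$ is convex, and $a|P|-b\le f(P)\le A|P|+b$ for all $P$, with constants $a,b,A>0$.*

**ASSUMPTION 2.2** *In addition, $\nabla f$ exists and is locally Lipschitz, and (1.2) holds for almost all $P$ and all $Q$.*

**REMARK 2.3** Assumption 2.2 covers all integrands of [Bi1]. It also covers the Hencky type integrand equal to $|P|^2/2$ for $|P|\le1$ and to $|P|-1/2$ otherwise.

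The set $K=\overline{\operatorname{dom}f^*}$ is convex and lies in $\{|Q|\le A\}$. The recession function $f_\infty(\xi)=\lim_{t\to\infty}f(t\xi)/t$ is the support function of $K$, so
$$\partial f_\infty(\xi)=\{Q\in K:\ Q:\xi=f_\infty(\xi)\}.$$

Capacity means $W^1_2(\mathbb R^n)$-capacity. We use three standard facts ([AH], Sections 5.1 and 6.2). The non-Lebesgue points of a $W^1_{2,\rm loc}$-function form a set of capacity zero. Every $\mathcal H^{n-2}$-null set has capacity zero. Sets of capacity zero have Hausdorff dimension at most $n-2$.

Fix $u\in\mathcal M$ and a solution $\sigma$ of $(\mathcal P^*)$. Since $R(\sigma)$ is finite, $\operatorname{div}\sigma=0$ and $f^*(\sigma)\in L^1(\Omega)$. We choose a Borel representative of $\sigma$ with values in $\operatorname{dom}f^*$. Let $\Omega_s$ be a Borel set with $|\Omega_s|=0$ which carries $\nabla^su$. Write $\nabla^su=\xi|\nabla^su|$ with $|\xi|=1$, and put
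$$\lambda=\langle\nabla^au\rangle\mathcal L^n+|\nabla^su|,\qquad f(\nabla u)=f(\nabla^au)\mathcal L^n+f_\infty(\xi)|\nabla^su|.$$
For $Q\in\operatorname{dom}f^*$ we define the non-negative quantity
$$G(x,Q)=\begin{cases}\dfrac{f(\nabla^au(x))+f^*(Q)-Q:\nabla^au(x)}{\langle\nabla^au(x)\rangle},&x\notin\Omega_s,\\[2mm] f_\infty(\xi(x))-Q:\xi(x),&x\in\Omega_s.\end{cases}$$
Thus $G(\cdot,Q)\lambda=f(\nabla u)+f^*(Q)\mathcal L^n-Q:\nabla u$.

Let $k\ge0$ be an even mollifier supported in $B_1$ and positive on $\overline B_{1/2}$. We set $k_r=r^{-n}k(\cdot/r)$ and $w_r=k_r*w$. Positive constants $c,C$ never depend on radii or on centres of balls.

**LEMMA 2.4** *Let Assumption 2.1 hold and let $0\le\zeta\in C_0^\infty(\Omega)$. Then for small $r$*
$$\int_\Omega\zeta(x)\int k_r(h)\,G(x,\sigma(x+h))\,dh\,d\lambda(x)\le Cr^2+\int_\Omega(\sigma_r-\sigma):(u\otimes\nabla\zeta)\,dx.\tag{2.1}$$

**Proof.** Let $u_m\to u$ in $L^1$ be a minimizing sequence. The functions $f(\nabla u_m)+f^*(\sigma)-\sigma:\nabla u_m$ are non-negative, and their integrals $J(u_m)-R(\sigma)$ tend to zero. Multiply them by $\zeta$ and use $\operatorname{div}\sigma=0$. Lower semicontinuity ([GS], applied to $f+b$ on the open sets $\{\zeta>t\}$) gives
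$$\int\zeta\,df(\nabla u)\le-\int\zeta f^*(\sigma)\,dx-\int\sigma:(u\otimes\nabla\zeta)\,dx.$$
Since $\operatorname{div}\sigma_r=0$, the left-hand side of (2.1) equals
$$\int\zeta\,df(\nabla u)+\int\zeta_rf^*(\sigma)\,dx+\int\sigma_r:(u\otimes\nabla\zeta)\,dx.$$
Finally, $|\zeta_r-\zeta|\le Cr^2$ because $k$ is even. ∎

**LEMMA 2.5** *Under Assumption 2.2, $f_\infty$ is differentiable away from $0$. Define $\hat\sigma=\nabla f(\nabla^au)$ on $\Omega\setminus\Omega_s$ and $\hat\sigma=\nabla f_\infty(\xi)$ on $\Omega_s$. Then there is $c_0>0$ such that*
$$G(x,Q)\ge c_0|Q-\hat\sigma(x)|^2\quad\text{for all }x\in\Omega,\ Q\in\operatorname{dom}f^*.\tag{2.2}$$

**Proof.** Given $P$, let $W=Q-\nabla f(P)$ and $Z=2c_0\langle P\rangle W$, where $2c_0=\min\{1/(4A),1/(2M)\}$. Then $|Z|\le\langle P\rangle/2$, and (1.2) implies
$$f(P+Z)\le f(P)+\nabla f(P):Z+M|Z|^2/\langle P\rangle.$$
Inserting this into $f^*(Q)\ge Q:(P+Z)-f(P+Z)$, we find
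$$f(P)+f^*(Q)-Q:P\ge c_0\langle P\rangle|Q-\nabla f(P)|^2.$$
This proves (2.2) off $\Omega_s$.

Now take $P=t\xi$ with $|\xi|=1$, divide by $t$, and let $t\to\infty$ along a sequence for which $\nabla f(t\xi)$ has a limit $T$. We obtain $f_\infty(\xi)-Q:\xi\ge c_0|Q-T|^2$ on $\operatorname{dom}f^*$, hence on $K$. Therefore $\partial f_\infty(\xi)=\{T\}$, and the lemma follows. ∎

The next lemma uses the familiar device of projecting a closed current onto a hyperplane. Let $\pi_j:\mathbb R^n\to\mathbb R^{n-1}$ be the map which deletes the $j$-th coordinate.

**LEMMA 2.6** *For $\Phi\in C_0^1(\Omega;\mathbb R^N)$ and $1\le j\le n$,*
$$\Big|\int_\Omega\Phi\cdot d\,\partial_ju\Big|\le C(n)\,\mathcal L^{n-1}\big(\pi_j\{\Phi\ne0\}\big)^{\frac1{n-1}}\int_\Omega|\nabla\Phi|\,d|\nabla u|.$$

**Proof.** By mollification we may assume that $u$ is smooth. The function $H=\int\Phi\cdot\partial_ju\,dx_j$ belongs to $C_0^1(\mathbb R^{n-1})$ and vanishes outside $\pi_j\{\Phi\neq0\}$. For $i\ne j$, integration by parts in $x_j$ gives
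$$\partial_iH=\int\big(\partial_i\Phi\cdot\partial_ju-\partial_j\Phi\cdot\partial_iu\big)\,dx_j.$$
The inequalities of Hölder and Sobolev yield $\|H\|_1\le C\mathcal L^{n-1}(\{H\ne0\})^{1/(n-1)}\|\nabla H\|_1$. For $n=2$ one uses $\|H\|_\infty\le\|H'\|_1$ instead. ∎

## 3 Main Theorem

We abbreviate $P_r(x)=\nabla u(B_r(x))/|B_r|$. A point $x$ is a Lebesgue point of $\sigma$, with value $\sigma^*(x)$, if $\int_{B_r(x)}|\sigma-\sigma^*(x)|\,dy=o(r^n)$.

**THEOREM 3.1** *Let Assumption 2.2 hold, let $\sigma$ solve $(\mathcal P^*)$, and let $u\in\mathcal M$ be arbitrary.*

*i) We have $\sigma^*=\nabla f(\nabla^au)$ $\mathcal L^n$-almost everywhere and $\sigma^*=\nabla f_\infty(\xi)$ $|\nabla^su|$-almost everywhere.*

*ii) Let $S$ be the union of the set of non-Lebesgue points of $\sigma$ and a suitable $\mathcal H^{n-2}$-null set. Then $S$ has capacity zero, and for every $x\in\Omega\setminus S$*
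$$\sigma^*(x)=\lim_{r\to0}\nabla f(P_r(x)).\tag{3.1}$$
*Moreover, for these $x$ and every $\varepsilon>0$,*
$$\lambda\big(\{y\in B_r(x):|\sigma^*(y)-\sigma^*(x)|>\varepsilon\}\big)=o(r^n).\tag{3.2}$$

*iii) If $n=2$, then for all $x\in\Omega$, and locally uniformly in $x$,*
$$\lim_{r\to0}\frac1{|B_r|}\int_{B_r(x)}\big|\sigma(y)-\nabla f(P_r(x))\big|\,dy=0.$$

Without the bound on $D^2f$ we have the following result.

**THEOREM 3.2** *Let Assumption 2.1 hold, let $\sigma$ be any solution of $(\mathcal P^*)$, and let $u\in\mathcal M$. Then $\sigma\in\partial f(\nabla^au)$ almost everywhere. For $|\nabla^su|$-almost every $x$ and every $\gamma<1$,*
$$\frac1{|B_r|}\int_{B_r(x)}\big(f_\infty(\xi(x))-\sigma(y):\xi(x)\big)\,dy=o(r^\gamma),\tag{3.3}$$
$$\lim_{r\to0}\frac1{|B_r|}\int_{B_r(x)}\operatorname{dist}\big(\sigma(y),\partial f_\infty(\xi(x))\big)\,dy=0.\tag{3.4}$$
*If $f_\infty$ is differentiable at $\xi(x)$, then such an $x$ is a Lebesgue point of $\sigma$, and $\sigma^*(x)=\nabla f_\infty(\xi(x))$.*

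**REMARK 3.3** The first assertion of Theorem 3.2 is due to [BS]. The set $S$ in Theorem 3.1 may depend on $u$ if $n\ge3$. For $n=2$ it consists of the non-Lebesgue points of $\sigma$ only.

**Proof of Theorem 3.2.** Let $\Omega'\Subset\Omega$ be open, and apply Lemma 2.4 with $\zeta=1$ on $\Omega'$. The field $v=u\otimes\nabla\zeta$ is a compactly supported $BV$-function, so
$$\int(\sigma_r-\sigma):v\,dx=\int\sigma:(v_r-v)\,dx\le Cr.$$
Writing $G_r(x)=|B_r|^{-1}\int_{B_r(x)}G(x,\sigma(y))\,dy$, we conclude that $\int_{\Omega'}G_r\,d\lambda\le Cr$ for small $r$.

Hence, for $\gamma<1$ and large $j_0$, the series $\sum_{j\ge j_0}2^{j\gamma}G_{2^{-j}}$ is $\lambda$-integrable on $\Omega'$. Since $G\geq0$, we also have $G_r\le2^nG_{2^{-j}}$ for $2^{-j-1}\le r\le2^{-j}$. Taking a sequence $\gamma\uparrow1$, we see that $\lambda$-almost everywhere $G_r=o(r^\gamma)$ for all $\gamma<1$.

On $\Omega_s$ this is (3.3). The function $Q\mapsto f_\infty(\xi(x))-Q:\xi(x)$ is continuous and non-negative on the compact set $K$, and it vanishes exactly on $\partial f_\infty(\xi(x))$. This gives (3.4) and the last assertion. At almost every point outside $\Omega_s$, Jensen's inequality and the lower semicontinuity of $f^*$ give $G(x,\sigma(x))=0$, which means $\sigma(x)\in\partial f(\nabla^au(x))$. ∎

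For the rest of this section Assumption 2.2 is in force. By Theorem 3.2 and Lemma 2.5,
$$\sigma^*=\hat\sigma\quad\lambda\text{-almost everywhere},\tag{3.5}$$
which is part i) of Theorem 3.1. The other parts rest on two propositions. The first is a counterpart, valid for each generalized minimizer, of the estimates by which Seregin [Se] and Bildhauer and Fuchs [BF] proved $\sigma\in W^1_{2,\rm loc}$.

**PROPOSITION 3.4** *For $\Omega'\Subset\Omega$ and small $r$,*
$$\int_{\Omega'}\frac1{|B_r|}\int_{B_r(x)}|\sigma(y)-\hat\sigma(x)|^2\,dy\,d\lambda(x)\le Cr^2.\tag{3.6}$$

**Proof.** Choose $0\le\eta\in C_0^\infty(\Omega)$ with $\eta=1$ on $\Omega'$. Let $\zeta=\eta^2$, $v=u\otimes\nabla\zeta$ and $\Delta_hw=w(\cdot+h)-w$, and put
$$E(r)=\int\eta^2(x)\int k_r(h)|\sigma(x+h)-\hat\sigma(x)|^2\,dh\,d\lambda(x).$$
From (2.1), (2.2) and the symmetry of $k$ we get
$$c_0E(r)\le Cr^2-\frac12\int k_r(h)\int\Delta_h\sigma:\Delta_hv\,dx\,dh.\tag{3.7}$$

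We split $\Delta_hv=\Delta_hu\otimes\nabla\zeta+v^h$, where $v^h=u(\cdot+h)\otimes\Delta_h\nabla\zeta$. The total variation of $v^h$ is at most $C|h|$. Therefore
$$\Big|\int\Delta_h\sigma:v^h\,dx\Big|=\Big|\int\sigma:\Delta_{-h}v^h\,dx\Big|\le C|h|^2.$$

For the other term we use
$$\int\phi\,|\Delta_hu|\,dx\le|h|\int_0^1\!\!\int\phi(z-th)\,d|\nabla u|(z)\,dt.$$
This follows by mollification for continuous $\phi\ge0$ with compact support. Being an inequality between measures, it extends to Borel functions. We take $\phi=|\Delta_h\sigma||\nabla\zeta|$. For $|h|\le r$,
$$\phi(z-th)\le C(\eta(z)+r)\big(|\sigma(z+(1-t)h)-\hat\sigma(z)|+|\sigma(z-th)-\hat\sigma(z)|\big).$$
Integrate with respect to $k_r(h)\,dh$. The substitution $h'=th$ turns $k_r$ into $k_{tr}$, and similarly for $1-t$. Since $|\nabla u|\le\lambda$ and $\lambda(\Omega)<\infty$, the Cauchy–Schwarz inequality and (3.7) give
$$E(r)\le Cr^2+Cr\int_0^1E(tr)^{1/2}\,dt.$$

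The number $E^*(r)=\sup_{\rho\le r}E(\rho)$ is finite because $\sigma$ and $\hat\sigma$ are bounded. It satisfies $E^*(r)\le Cr^2+CrE^*(r)^{1/2}$. Thus $E(r)\le Cr^2$, and (3.6) follows on replacing $r$ by $2r$. ∎

Fix an open set $\Omega'\Subset\Omega$. We have
$$|\nabla\sigma_\rho(x)|\le C\rho^{-n-1}\int_{B_\rho(x)}|\sigma-\hat\sigma(x)|\,dy,$$
so $|\nabla\sigma_\rho|$ is bounded in $L^2(\Omega',\lambda)$ by (3.6). In particular $\sigma\in W^1_{2,\rm loc}$. Along a sequence $\rho\to0$, which we now fix,
$$|\nabla\sigma_\rho|\rightharpoonup g\ \text{ in }L^2(\Omega',\lambda),\qquad\sigma_\rho\to\hat\sigma\ \ \lambda\text{-almost everywhere}.\tag{3.8}$$
We introduce the finite measure
$$\nu=|\nabla\sigma|^2\mathcal L^n+g^2\lambda\quad\text{on }\Omega'.$$
Since $|\nabla u|$ vanishes on $\mathcal H^{n-1}$-null sets ([AFP], Lemma 3.76), so does $\nu$.

The second proposition excludes concentration of $\lambda$.

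**PROPOSITION 3.5** *Let $W_r=x_0+(-r,r)^n$ and assume $W_{2r}\Subset\Omega'$. For $|Q|\le A$ and $\varepsilon>0$ put*
$$\psi=(|\hat\sigma-Q|-\varepsilon)_+,\qquad\delta=\Big(\frac1{\varepsilon r^n}\int_{W_{2r}}\big(|\sigma-Q|+r|\nabla\sigma|\big)\,dx\Big)^{\frac1{n-1}}.$$
*Then, with $C$ independent of $Q$ and $\varepsilon$,*
$$\int_{W_r}\psi^2\,d\lambda\le C\int_{W_{2r}}|\sigma-Q|^2\,dx+C\delta\Big(\int_{W_{2r}}\psi^2\,d\lambda+r^2\nu(W_{2r})\Big).\tag{3.9}$$

**Proof.** Let $\eta\in C_0^\infty(W_{2r})$ satisfy $0\le\eta\le1$, $\eta=1$ on $W_r$ and $|\nabla\eta|\le C/r$. Put
$$\psi_\rho=(|\sigma_\rho-Q|-\varepsilon)_+,\qquad\Phi_j=\eta\,\psi_\rho^2\,\sigma_\rho e_j.$$
Then $\Phi_j\in C_0^1(W_{2r};\mathbb R^N)$. As $\psi_\rho$ and $\sigma_\rho$ are bounded by $2A$,
$$|\nabla\Phi_j|\le C\big(r^{-1}\psi_\rho^2+\psi_\rho|\nabla\sigma_\rho|\big).$$

Let $\ell$ be a segment crossing $W_{2r}$ in direction $e_j$. If $\ell$ meets $\{\Phi_j\ne0\}$, then
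$$\varepsilon\le\sup_\ell|\sigma_\rho-Q|\le\int_\ell\big(r^{-1}|\sigma_\rho-Q|+|\nabla\sigma_\rho|\big).$$
Integrating over all such segments and using $\sigma_\rho\to\sigma$ in $W^1_1(W_{2r})$, we obtain
$$\limsup_{\rho\to0}\mathcal L^{n-1}\big(\pi_j\{\Phi_j\ne0\}\big)\le(\delta r)^{n-1}.$$

Now apply Lemma 2.6, sum over $j$, and let $\rho\to0$. By (3.8) and dominated convergence, $\psi_\rho\to\psi$ strongly in $L^2(\Omega',\lambda)$. Hence
$$\int\eta\psi^2\,\hat\sigma:d\nabla u\le C\delta\int_{W_{2r}}(\psi^2+r\psi g)\,d\lambda\le C\delta\Big(\int_{W_{2r}}\psi^2\,d\lambda+r^2\nu(W_{2r})\Big).$$

Finally, $\nabla f(P):P\ge f(P)-f(0)\ge a|P|-2b$ and $\nabla f_\infty(\xi):\xi\ge a$. Consequently $a\lambda\le\hat\sigma:\nabla u+(a+2b)\mathcal L^n$. Since $\psi\le|\sigma-Q|$ almost everywhere, (3.9) follows. ∎

**Proof of Theorem 3.1.** We first reduce the claims to estimates for $\int\psi^2d\lambda$. Let $B=B_r(x_0)\Subset\Omega$, $P=P_r(x_0)$, $T=\nabla f(P)$ and $|Q|\le A$. We have $f^*(T)=T:P-f(P)$, and the measure $\nabla u-P\mathcal L^n$ assigns the value zero to $B$. Thus (2.2) and convexity imply
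$$\begin{aligned}c_0\int_B|\hat\sigma-T|^2\,d\lambda&\le f(\nabla u)(B)-|B|f(P)\\&\le\int_B\hat\sigma:d(\nabla u-P\mathcal L^n)=\int_B(\hat\sigma-Q):d(\nabla u-P\mathcal L^n).\end{aligned}$$
Divide by $\lambda(B)$ and use $|P|\le\lambda(B)/|B|$. The triangle inequality and the boundedness of $\hat\sigma$ give
$$|T-Q|^2\le\frac C{\lambda(B)}\int_B|\hat\sigma-Q|\,d\lambda+\frac C{|B|}\int_B|\sigma-Q|\,dx.$$
Since $|\hat\sigma-Q|\le\varepsilon+\psi$ and $\lambda(B)\ge|B|$, we arrive at
$$|\nabla f(P_r(x_0))-Q|^2\le C\varepsilon+C\Big(r^{-n}\int_{W_r}\psi^2\,d\lambda\Big)^{1/2}+Cr^{-n}\int_{W_r}|\sigma-Q|\,dx.\tag{3.10}$$

*Part ii).* For $t>0$ let
$$S_t=\{x\in\Omega':\ \limsup_{r\to0}r^{2-n}\nu(B_r(x))\ge t\}.$$
The standard density estimate ([AFP], Theorem 2.56) gives $t\mathcal H^{n-2}(S_t)\le C\nu(S_t)<\infty$. So $S_t$ is $\mathcal H^{n-1}$-null, hence $\nu$-null, and the same estimate shows $\mathcal H^{n-2}(S_t)=0$. Let $S$ consist of the non-Lebesgue points of $\sigma$ and of the sets $S_{1/j}$, $j\in\mathbb N$, taken over a countable exhaustion of $\Omega$ by sets $\Omega'$. Then $S$ has capacity zero.

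Let $x_0\notin S$, choose $\Omega'\ni x_0$ from the exhaustion, and fix $\varepsilon>0$ and $Q=\sigma^*(x_0)$. As $r\to0$,
$$r^{-n}\int_{W_{2r}}|\sigma-Q|^2\,dx\to0,\qquad r^{2-n}\nu(W_{2r})\to0.$$
By Hölder's inequality, $\delta\to0$ as well. For $m(r)=r^{-n}\int_{W_r}\psi^2\,d\lambda$, inequality (3.9) therefore yields
$$m(r)\le\omega(r)\big(1+m(2r)\big),\qquad\lim_{r\to0}\omega(r)=0.$$
Choose a small $r_0$ with $\omega\le1/2$ on $(0,r_0]$. By induction over dyadic intervals, $m\le\max\{1,\sup_{[r_0,2r_0]}m\}$ on $(0,r_0]$. It follows that $m(r)\to0$.

As $\varepsilon$ is arbitrary, (3.10) gives (3.1). Chebyshev's inequality and (3.5) give (3.2).

*Part iii).* Let $n=2$, and let $x_0$ vary in a compact subset of $\Omega'$. Since $\nu$ is finite and has no atoms, $\omega(r)=\sup_{x_0}\nu(W_{2r})$ tends to zero. This time let $Q$ be the mean value of $\sigma$ over $W_{2r}$. Poincaré's inequality gives
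$$r^{-2}\int_{W_{2r}}|\sigma-Q|^2\,dx\le C\omega(r),\qquad\delta\le C\varepsilon^{-1}\omega(r)^{1/2}.$$
For $x\in W_{2r}$ we have $W_{2r}\subset B_{6r}(x)$. Hence Jensen's inequality and (3.6) imply
$$\int_{W_{2r}}\psi^2\,d\lambda\le\int_{W_{2r}}|\hat\sigma-Q|^2\,d\lambda\le Cr^2.$$
Inserting these bounds into (3.9), we see that $r^{-2}\int_{W_r}\psi^2\,d\lambda\to0$ uniformly in $x_0$. By (3.10), $\nabla f(P_r(x_0))-Q\to0$ uniformly, and the theorem is proved. ∎

## 4 Application to Regularity Theory

Let Assumption 2.2 hold, and suppose that $f$ is strictly convex. By invariance of domain, $\nabla f$ is a homeomorphism onto an open subset $\operatorname{Im}(\nabla f)$ of $K$. Outside $S$, the value of $\sigma^*$ decides whether the classical relation (1.1) holds.

**COROLLARY 4.1** *Let $u\in\mathcal M$ and $x\in\Omega\setminus S$. If $\sigma^*(x)=\nabla f(P)$ for some $P$, then*
$$\lim_{r\to0}\frac1{|B_r|}\Big(\int_{B_r(x)}|\nabla^au-P|\,dy+|\nabla^su|(B_r(x))\Big)=0.\tag{4.1}$$
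*Otherwise $|P_r(x)|\to\infty$ as $r\to0$.*

**Proof.** The second claim follows from (3.1). For the first, fix $\kappa>0$. Choose $\varepsilon>0$ such that the closed $\varepsilon$-ball around $\sigma^*(x)$ lies in $\nabla f(B_\kappa(P))$. On $\Omega_s$ we have $\hat\sigma\in\partial K$, so $\hat\sigma$ lies outside this ball there. The bracket in (4.1) is therefore at most
$$\kappa|B_r|+(1+|P|)\,\lambda\big(B_r(x)\cap\{|\hat\sigma-\sigma^*(x)|>\varepsilon\}\big).$$
Now use (3.2) and (3.5). ∎

Every $u\in\mathcal M$ is a local minimizer of the relaxed functional ([Bi2], Appendix A). By the theorem of Anzellotti and Giaquinta [AG], such a function is of class $C^{1,\alpha}$ near $x$, for all $\alpha<1$, provided that (4.1) holds, $f$ is $C^2$ near $P$, and $D^2f(P)>0$. Together with Corollary 4.1 this identifies the regular set up to capacity zero, whereas [Bi1] identifies it up to Lebesgue measure zero.

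**COROLLARY 4.2** *Suppose in addition that $f\in C^2$, $\nabla f(0)=0$ and $D^2f(P)>0$ for $P\ne0$. For $u\in\mathcal M$ let $\Omega^{\rm reg}$ be the open set of points near which $u$ is $C^{1,\alpha}$ for all $\alpha<1$, with non-vanishing gradient. Then $\sigma$ is locally $C^{0,\alpha}$ in $\Omega^{\rm reg}$, and*
$$\Omega^{\rm reg}\subset\big\{x:\ \sigma^*(x)\in\operatorname{Im}(\nabla f)\setminus\{0\}\big\}\subset\Omega^{\rm reg}\cup S.$$

## 5 An Example

The exceptional set in Theorem 3.1 can have positive $\mathcal H^{n-2}$-measure, even if $(\mathcal P)$ is solvable in the Sobolev class.

**THEOREM 5.1** *Let $n\ge2$ and $N\ge6$. There are an integrand $f\in C^\infty(\mathbb R^{nN})$, a domain $\Omega=B^2_R\times(0,1)^{n-2}$ and a map $u\in\bigcap_{p<\infty}W^1_p(\Omega;\mathbb R^N)$ with the following properties.*

*i) $f$ satisfies Assumption 2.2, $f(0)=0$, $\nabla f(0)=0$, and $D^2f>0$ everywhere.*

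*ii) $u$ solves $(\mathcal P)$ for $u_0=u$.*

*iii) At every $x\in\Omega$ with $x_1=x_2=0$, the mean values of the dual solution over $B_r(x)$ have no limit as $r\to0$.*

As in [SY] and [MS], we prescribe the solution and then build the integrand around the image of its gradient. The angular mode $r\cos2\theta$ also occurs in [MS]. The convex envelope in Step 4 is a linear growth variant of the extension formula in [ALM].

**Proof.** *Step 1: the fields.* All fields depend only on $z=x_1+ix_2=e^{-s+i\theta}$, where $s\ge s_0$ and $s_0$ is large. Their gradients are $6\times2$ matrices, which we complete by zeros to $N\times n$ matrices.

We identify $(p,q)\in\mathbb C^2$ isometrically with the real $2\times2$ matrix of $\zeta\mapsto(p\zeta+q\bar\zeta)/\sqrt2$. Its cofactor matrix is $(p,-q)$. For a real function $w$, the gradient of $\sqrt2|z|w(s)e^{il\theta}$ is
$$\Big(\big((1+l)w-w'\big)e^{i(l-1)\theta},\ \big((1-l)w-w'\big)e^{i(l+1)\theta}\Big).$$
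With $\phi(s)=\sin\log s$, define the $\mathbb R^2$-valued functions
$$p_0=s^{1/4}(\cos\phi,\sin\phi),\qquad q_0=p_0/\langle p_0\rangle,$$
$$v(s)=\int_0^\infty e^{-2t}p_0(s+t)\,dt,\qquad w(s)=\int_0^\infty e^{-2t}q_0(s+t)\,dt.$$
Then $2v-v'=p_0$ and $2w-w'=q_0$. For a constant $\kappa\ge1$ consider the $\mathbb C^3$-valued maps
$$u=\sqrt2|z|\big(v\,e^{i\theta},\,s^{1/4}e^{2i\theta}\big),\qquad\tilde u=\sqrt2|z|\big(w\,e^{i\theta},\,\kappa s^{-1}e^{2i\theta}\big).$$
Let $P=\nabla u$, and let $Q$ consist of the cofactors of the three $2\times2$ blocks of $\nabla\tilde u$. Then $\operatorname{div}Q=0$ for $z\ne0$. After reordering coordinates,
$$P=(p_je^{ij\theta})_{j=0}^3,\qquad Q=(q_je^{ij\theta})_{j=0}^3,$$
where $p_2=-v'$, $q_2=w'$ and
$$p_1=s^{1/4}\Big(3-\frac1{4s}\Big),\quad p_3=-s^{1/4}\Big(1+\frac1{4s}\Big),\quad q_1=\frac\kappa s\Big(3+\frac1s\Big),\quad q_3=\frac\kappa s\Big(1-\frac1s\Big).$$
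Differentiation under the integrals gives $|p_2|\le Cs^{-3/4}$ and $|q_2|\le C/s$, with $C$ independent of $\kappa$. Moreover, for $j=1,2,3$,
$$|p_j|+s|p_j'|\le Cs^{1/4},\qquad|q_j|+s|q_j'|\le C\kappa/s.\tag{5.1}$$

*Step 2: a two-point inequality.* Let $\varphi(s)$ be a primitive of $\sum_jq_j\cdot p_j'$. For $X=(s,\theta)$ and $Y=(t,\theta+\omega)$ in $\Gamma=[s_0,\infty)\times S^1$, put
$$D(X,Y)=\varphi(Y)-\varphi(X)-Q(X):(P(Y)-P(X)).$$
Then $D=D_0+D_1+D_2+D_3+D_{\rm ang}$, where
$$D_j=\int_s^t(q_j(\rho)-q_j(s))\cdot p_j'(\rho)\,d\rho,\qquad D_{\rm ang}=\sum_{j=1}^3q_j(s)\cdot p_j(t)\,(1-\cos j\omega).$$
We set $\mathbf n=(p_0,1)/\langle p_0\rangle\in S^2$ and
$$m=\min\{s,t\},\qquad d=|\mathbf n(t)-\mathbf n(s)|,\qquad\varrho^2=d^2+m^{-2}(1-\cos\omega).$$
We claim that, for suitable $\kappa$ and $s_0$,
$$D(X,Y)\ge c\,t^{1/4}\varrho^2,\qquad|Q(X)-Q(Y)|\le C\varrho.\tag{5.2}$$

Since $q_0$ is the gradient of $\langle\cdot\rangle$ at $p_0$,
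$$D_0=\langle p_0(t)\rangle\big(1-\mathbf n(s)\cdot\mathbf n(t)\big)\ge\tfrac12t^{1/4}d^2.$$
The last component of $\mathbf n$ is $(1+s^{1/2})^{-1/2}$. Therefore
$$d\ge c\,m^{-1/4}\min\{1,|t-s|/m\}.\tag{5.3}$$
The second inequality in (5.2) follows from $|q_0(t)-q_0(s)|\le d$, (5.1) and (5.3). For the first we distinguish two cases.

Suppose that $s/2\le t\le2s$. We have $q_3(s)p_3(t)\le0$, $1-\cos j\omega\le j^2(1-\cos\omega)$, and
$$q_1(s)p_1(t)+9q_3(s)p_3(t)=\frac{\kappa t^{1/4}}s\Big(\frac{12}s-\frac3t+\frac2{st}\Big)\ge\frac{6\kappa t^{1/4}}{s^2}.$$
Also $|q_2(s)\cdot p_2(t)|\le Ct^{1/4}s^{-2}$, with $C$ independent of $\kappa$. We fix $\kappa$ so large that $D_{\rm ang}\ge t^{1/4}s^{-2}(1-\cos\omega)$. For $j\ge1$, (5.1) and (5.3) give
$$|D_j|\le Cs^{-11/4}|t-s|^2\le Cm^{-1/2}t^{1/4}d^2.$$

In the remaining case, $d^2\ge cm^{-1/2}$ and $\varrho\le Cd$. By (5.1),
$$|D_{\rm ang}|+\sum_{j\ge1}|D_j|\le Ct^{1/4}/m\le Cm^{-1/2}t^{1/4}d^2.$$
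In both cases the error terms are absorbed by $D_0$ for large $s_0$. This proves (5.2).

*Step 3: a strictly convex summand.* Let $L_0$ be the unit matrix with $L_0:P(X)=s^{1/4}\cos\phi\ge s^{1/4}/2$. Since $|P(X)|\le Cs^{1/4}$, there is a ball $\mathcal B\subset\mathbb R^{nN}$ centred at $-L_0$ such that $L:P(X)\le-s^{1/4}/4$ for all $L\in\mathcal B$ and $X\in\Gamma$. Define
$$\Theta(Z)=\int_{\mathcal B}\log\big(1+e^{L:Z}\big)\,dL.$$
This function is smooth and Lipschitz, and $0<D^2\Theta(Z)\le C/\langle Z\rangle$. The upper bound follows by integrating first in the direction of $Z$, because the second derivative of $\log(1+e^t)$ is bounded and integrable.

At $P(X)$, both $\Theta$ and $|\nabla\Theta|$ are at most $C\exp(-s^{1/4}/4)$. On the segment from $P(X)$ to $P(Y)$ we have $|D^2\Theta|\le C\exp(-m^{1/4}/4)$.

Replace $\varphi$ and $Q$ by
$$\tilde\varphi=\varphi-\Theta(P),\qquad\tilde Q=Q-\nabla\Theta(P),$$
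and denote the corresponding two-point function by $\tilde D$. In the first case of Step 2 we have $|P(X)-P(Y)|\le Cm^{5/4}\varrho$, and we use the bound for $D^2\Theta$. In the second case $\varrho\ge cm^{-1/4}$, and we use the bounds for $\Theta$ and $\nabla\Theta$. In both cases we obtain
$$|D-\tilde D|\le Cm^{-1}t^{1/4}\varrho^2,\qquad|\nabla\Theta(P(X))-\nabla\Theta(P(Y))|\le C\varrho.$$
After enlarging $s_0$, (5.2) therefore holds for $\tilde D$ and $\tilde Q$.

*Step 4: convex extension.* For $X,Y\in\Gamma$ and a constant $\Lambda$ let
$$\ell_X(Z)=\tilde\varphi(X)+\tilde Q(X):(Z-P(X)),$$
$$H_Y(Z)=\sqrt{t^{1/2}+|Z-P(Y)|^2}-t^{1/4},\qquad F_Y=\ell_Y+\Lambda H_Y.$$
The functions $F_Y$ are uniformly Lipschitz. They satisfy $0\le D^2F_Y(Z)\le C\Lambda/\langle Z\rangle$, since $|P(Y)|\le Ct^{1/4}$. Minimization in $Z$ shows that
$$H_Y(Z)+W:(Z-P(Y))\ge-t^{1/4}|W|^2\quad\text{for }|W|\le1.$$
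Apply this with $W=2(\tilde Q(Y)-\tilde Q(X))/\Lambda$. By (5.2) and the boundedness of $\tilde Q$, we can fix $\Lambda$ so large that
$$F_Y(Z)-\ell_X(Z)\ge\tfrac12\tilde D(X,Y)+\tfrac\Lambda2H_Y(Z)\quad\text{for all }X,Y,Z.\tag{5.4}$$

Let $F=\inf_YF_Y$, and let $f_0$ be the convex envelope of $F$. Then $\ell_X\le f_0\le F_X$. Hence $f_0$ is Lipschitz and $\nabla f_0(P(X))=\tilde Q(X)$.

To bound $D^2f_0$, consider a convex combination $Z=\sum_i\alpha_iZ_i$, points $Y_i\in\Gamma$, and $|W|\le\langle Z\rangle/2$. Put $\beta=\sum_i\alpha_i\langle Z_i\rangle\ge\langle Z\rangle$ and $W_i=\langle Z_i\rangle W/\beta$. Then $\sum_i\alpha_iW_i=W$ and $|W_i|\le\langle Z_i\rangle/2$. Evaluating $F_{Y_i}$ at $Z_i\pm W_i$, we find
$$f_0(Z+W)+f_0(Z-W)\le2\sum_i\alpha_iF_{Y_i}(Z_i)+C|W|^2/\beta.$$
Take the infimum over all such choices. It follows that $f_0\in C^{1,1}$ and $0\le D^2f_0(Z)\le C/\langle Z\rangle$ almost everywhere.

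We next show that $f_0$ is smooth near $Z_0=P(X)$ if $s>s_0$. By (5.3), $\varrho(X,Y)\ge c_X\min\{1,\operatorname{dist}(X,Y)\}$. So (5.2) and (5.4) show that $Y\mapsto F_Y(Z_0)$ has a non-degenerate minimum at $X$. They also show that, for $Z$ near $Z_0$, only points $Y$ near $X$ compete in the infimum defining $F(Z)$. By the implicit function theorem, $F$ is smooth near $Z_0$.

Moreover,
$$F(Z)-\ell_X(Z)\ge c_X\min\{|Z-Z_0|^2,|Z-Z_0|\}\quad\text{for all }Z.\tag{5.5}$$
Indeed, for $Y$ near $X$ this lower bound follows from (5.4) and $\tilde D(X,Y)\ge c_X|P(Y)-Z_0|^2$. For the other $Y$ we have $\tilde D(X,Y)\ge c_Xt^{1/4}$, so the right-hand side of (5.4) is at least $c_X\langle Z\rangle$.

By (5.5), $D^2F(Z_0)>0$, so $F$ is convex in a ball around $Z_0$. The tangent planes of $F$ at points close to $Z_0$ lie below $F$ in this ball, and by (5.5) also outside it. Hence $f_0=F$ near $Z_0$.

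*Step 5: smoothing and conclusion.* The set $\Sigma=P(\{s\ge s_0+1\})$ is closed, and $f_0$ is smooth in an open set $U\supset\Sigma$. Take a locally finite smooth partition of unity $(\chi_i)_{i\ge1}$ on $\mathbb R^{nN}$ such that each support is compact and is either contained in $U$ or disjoint from $\Sigma$. Let $f_i=f_0$ if $\operatorname{spt}\chi_i\subset U$. Otherwise let $f_i$ be a mollification of $f_0$ with radius at most $1/2$. Put
$$f=\Theta+\sum_i\chi_if_i.$$
Then $f$ is smooth, $f=\Theta+f_0$ near $\Sigma$, and
$$D^2f=D^2\Theta+\sum_i\chi_iD^2f_i+\sum_i\big[2\nabla\chi_i\odot\nabla(f_i-f_0)+(f_i-f_0)D^2\chi_i\big].$$
Since $f_0\in C^1$, the radii can be chosen so small that $|\nabla\chi_i||f_i-f_0|\le2^{-i}$ and that the $i$-th bracket has norm at most $2^{-i-1}$ times the least eigenvalue of $D^2\Theta$. Then $\nabla f$ is bounded,
$$\tfrac12D^2\Theta\le D^2f\le C/\langle Z\rangle,$$
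and $\nabla f(P)=Q$ for $s\ge s_0+1$.

Subtract from $f$ its tangent plane at $0$. The new function is convex with a strict minimum at $0$, hence coercive, and i) holds. The field $\sigma=\nabla f(\nabla u)$ now differs from $Q$ by a constant matrix.

Let $R=e^{-s_0-1}$. Since $|\nabla u|\le C|\log|z||^{1/4}$, we have $u\in W^1_p(\Omega;\mathbb R^N)$ for all $p<\infty$. The field $\sigma$ is bounded and divergence free off the set $\{z=0\}$ of codimension two, so $\operatorname{div}\sigma=0$ in $\Omega$. Therefore $J(u)=R(\sigma)$ for $u_0=u$. This proves ii), and $\sigma$ is the dual solution, which is unique by Theorem 3.1 i).

Finally, let $x\in\Omega$ lie on $\{z=0\}$, and put $s_r=\log(1/r)$. By (5.1) and $|q_0'|\le C/s$,
$$|Q-(q_0(s_r),0,0,0)|\le\frac C{s_r}\Big(1+\log\frac r{|z|}\Big)\quad\text{in }B_r(x).$$
Hence the mean value of $Q$ over $B_r(x)$ is $(q_0(s_r),0,0,0)+O(1/s_r)$. But $q_0(s)=(\cos\phi(s),\sin\phi(s))+o(1)$, and $\phi(s)=\sin\log s$ oscillates between $-1$ and $1$. This proves iii). ∎
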